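# Nearly Tight Hardness of Multiproduct Pricing with Four Characteristics under the Pure Characteristics Demand Model

Claude

*Autonomous unpublished manuscript*

**Abstract** The pure characteristics model describes many products by a few attributes, and one may hope that this makes them easier to price. We show that in the worst case it helps very little. For the sample average approximation (SAA) of the pricing problem with $N$ consumers and no binding price caps, a uniform markup is known to earn a $1/(1+\ln N)$ fraction of the optimal profit. We prove that, for every fixed $\delta\in(0,1)$, no polynomial-time algorithm guarantees a $1/(\log N)^{1-\delta}$ fraction, unless NP has randomized quasi-polynomial-time algorithms. This holds with four characteristics and an intercept, product-specific costs, a common price coefficient and no competitors. We also give a randomized polynomial-time reduction to this model from every unit-demand market with values in $[0,1]$ in which each consumer values a bounded number of products. It preserves the optimal profit, and recovers prices, up to any fixed additive error.

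**Keywords** Pure characteristics model · multiproduct pricing · sample average approximation · hardness of approximation · point–line incidences

**Mathematics Subject Classification (2020)** 90B50 · 90C15 · 90C60 · 68Q17

## 1 Introduction

Demand models in economics and operations management often represent a product by a short vector of characteristics. In the pure characteristics model of Berry and Pakes [5], utilities have no idiosyncratic error term, so the dimension of a consumer's tastes stays fixed as products are added. Pang et al. [15] formulate a firm's pricing problem under this model with complementarity constraints. Sun et al. [17] approximate it by sampling and regularization, and prove that global solutions of the approximations converge to global solutions of the original problem. The approximations are nonconvex, and their analysis leaves open how much of the optimal profit an efficient method can secure.

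For unrestricted valuations the answer is nearly known. With $N$ consumers, a single price achieves an $O(\log N)$ approximation [1, 14]. After work of Briest [6], Chalermsook et al. [7] proved hardness within $(\log N)^{1-\delta}$; see also [9]. These reductions place no bound on the number of characteristics needed to describe the valuations.

Structure in the valuations can change the picture. Chawla et al. [10] give an approximation scheme when the products form a fixed number of ordered categories. The closest work to ours is that of Chalermsook et al. [8], whose consumers screen products by thresholds on $d$ attributes. They obtain ratios sublinear in the number of products for fixed $d$, a quasi-polynomial approximation scheme for $d=2$, and APX-hardness for $d=4$. Their unbounded hardness factors require $d$ to grow with the instance.

This paper shows that four linear characteristics already carry almost all the difficulty of unrestricted valuations. In both results below, utilities also have an intercept and costs may differ across products.

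- The SAA pricing problem with four characteristics cannot be approximated in polynomial time within $(\log N)^{1-\delta}$, for any fixed $\delta\in(0,1)$, unless NP has randomized quasi-polynomial-time algorithms (Theorem 1). Under this assumption the exponent achieved by a uniform markup is optimal. We know of no earlier bound of this order with a fixed number of characteristics.
- Every unit-demand market with values in $[0,1]$, and a bounded number of positive values per consumer, reduces in randomized polynomial time to a market with four characteristics. The optimal profit is preserved, and prices can be translated back, up to any fixed additive error (Theorem 2).

An arbitrary valuation matrix cannot be represented in fixed dimension, so we preserve only the optimization problem. We scatter random copies of the products over a planar grid, and create a consumer whenever a line passes through copies of exactly the products that she wants. The main step is to show that the firm gains almost nothing by pricing the copies differently.

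Section 2 states the pricing problem. Section 3 introduces the construction, analyzes it, and proves the two theorems. Section 4 concludes.

## 2 The Multiproduct Pricing Problem

Write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. A firm sells products $j\in[K]$ with characteristics $x_j$ and marginal costs $c_j$. There may also be competing products with fixed prices. A consumer with tastes $\xi=(\beta,\alpha)$, $\alpha>0$, obtains the utility
$$u_j(\xi,p)=\beta^Tx_j-\alpha p_j$$
from product $j$, and utility zero from not buying. She takes one option of largest utility. As in [17], ties are resolved in the firm's favor.

Let $m_j=p_j-c_j$ be the margin of product $j$. Let $m(\xi,p)$ be the margin that the firm earns from consumer $\xi$, which is zero if she buys none of its products. Given a sample $\xi^1,\dots,\xi^N$, the SAA problem is
$$\nu:=\max_{p\ge c}\ f_N(p),\qquad f_N(p):=\frac1N\sum_{i=1}^N m(\xi^i,p). \tag{1}$$
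The data are rational and the sample is listed explicitly, with repetitions allowed. Problem (1) is also the expected profit problem for the uniform distribution on the sample. The restriction $p\ge c$ is harmless, since raising negative margins to zero cannot lower the profit. Upper bounds on prices are assumed not to bind.

An algorithm has *ratio* $\rho$ if it returns $p$ with $f_N(p)\ge\nu/\rho$. A randomized algorithm must do so with probability at least $2/3$.

We say that an instance has *four characteristics* if every $x_j\in\mathbb R^5$ has first coordinate 1, every consumer has $\alpha=1$, and there are no competing products. The constant coordinate supplies a random intercept, as in Example 2 of [17]. In such an instance we call $\beta^Tx_j-c_j$ the consumer's *surplus* for product $j$. Her utility is the surplus minus the margin.

The following bound is known [1, 14], and we include its proof for comparison.

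**Proposition 1** *The best uniform markup has ratio at most $1+\ln N$ for problem (1).*

*Proof* Let $b_i$ be the largest common margin at which consumer $i$ buys from the firm, with $b_i=0$ if there is none. Order the consumers so that $b_1\ge\dots\ge b_N$. Consumer $i$ never yields more than $b_i$, and the common margin $b_i$ earns at least $ib_i/N$. If $F$ is the best of these $N$ profits, then $\nu\le\sum_i b_i/N\le F\sum_i1/i$. □

## 3 A Random Lifting Method for the Pricing Problem

We first define the lifting for an abstract optimization problem and realize it as a market. Subsection 3.2 shows that it preserves the optimal value. Subsection 3.3 applies it to consumers who value all their acceptable products equally, and subsection 3.4 to general valuations.

### 3.1 A random lifting method

**Definition 1** A *layered problem* consists of finite label sets $V_1,\dots,V_q$ with $q\ge2$, a finite action set $\Sigma$, and a finite set of types. Type $\kappa$ has a probability $\mu(\kappa)>0$, a pattern $v(\kappa)\in V_1\times\dots\times V_q$, and a payoff $\phi_\kappa:\Sigma^q\to[0,1]$. A solution is a family $\sigma$ of maps $\sigma_t:V_t\to\Sigma$, and its value is
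$$\operatorname{val}(\sigma)=\sum_\kappa\mu(\kappa)\,\phi_\kappa\big(\sigma_1(v_1(\kappa)),\dots,\sigma_q(v_q(\kappa))\big).$$

In the applications, types are consumers and actions are margins. A label is either a product or a special label called *blank*.

Let $\mu_t$ be the distribution of $v_t(\kappa)$, and discard labels of probability zero. Call an integer $B\ge10$ *admissible* if
$$q\le B,\qquad|\Sigma|\le B,\qquad\mu_t(v)\ge1/B\quad(t\in[q],\ v\in V_t).$$
In particular $|V_t|\le B$.

Fix an admissible $B$, and put $D=B^{30q}$ and $M=qD$. Column $t$ of the grid is $Z_t=\{t\}\times[2M]$, and $Z=\bigcup_tZ_t$. We use the $MD$ lines
$$\ell=(\ell_1,\dots,\ell_q),\qquad\ell_t=(t,a+bt),\qquad a\in[M],\ b\in[D].$$
Each point lies on at most $D$ lines, and two distinct lines share at most one point.

Give every point $z\in Z_t$ an independent label $\lambda(z)$ drawn from $\mu_t$. A pair $(\ell,\kappa)$ is a *match* if $\lambda(\ell_t)=v_t(\kappa)$ for all $t$. Its weight is
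$$\omega(\ell,\kappa)=\frac{\mu(\kappa)}{MD\prod_t\mu_t(v_t(\kappa))}. \tag{2}$$
The *lifted problem* is to choose $\pi:Z\to\Sigma$, knowing $\lambda$, so as to maximize
$$\operatorname{Val}(\pi)=\sum_{\text{matches }(\ell,\kappa)}\omega(\ell,\kappa)\,\phi_\kappa\big(\pi(\ell_1),\dots,\pi(\ell_q)\big).$$

**Lemma 1** *Suppose each type $\kappa$ is given an affine function $g_\kappa$ with rational coefficients. There is a market with four characteristics that has one product for each nonblank point and one consumer for each match, with the following property. Consumer $(\ell,\kappa)$ has surplus $g_\kappa(t)$ for a product at $\ell_t$, and negative surplus for every product off $\ell$.*

*Proof* Choose a positive integer $A$ larger than every $g_\kappa(t)$, $t\in[q]$. The product at $(t,y)$ has
$$x=(1,\ t,\ y,\ t^2,\ ty),\qquad c=Ay^2 .$$
For a match with line $y=a+bt$, the polynomial $g_\kappa(t)+2Ay(a+bt)-A(a+bt)^2$ is a linear function of $x$. Take its coefficients as $\beta$. Then
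$$\beta^Tx-c=g_\kappa(t)-A(y-a-bt)^2 .$$
The square vanishes on $\ell$ and is at least 1 at every other grid point. □

**Example 1** Take the line $y=1+2t$, with $g_\kappa\equiv3$ and $A=4$. Then $\beta=(-1,-16,8,-16,16)$. The products at $(1,3)$ and $(2,5)$ have values 39 and 103 and costs 36 and 100, so both have surplus 3. The product at $(1,4)$ has value 63 and cost 64, so this consumer never buys it.

**Remark 1** The analysis below draws on the proofs that random sampling preserves the optimum of a dense constraint problem [4, 13]. From them we take the idea of replacing one block of variables at a time by a best response, and estimating that response from a small sample. Our constraints are sparse, because two points determine a line. In this respect the result is closer to the transference theorems of [11], and to the use of random subsets of grids in [3]. We give a direct proof because Theorem 1 needs the lifted problem to have size $B^{O(q)}$ when $q$ grows.

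### 3.2 Analysis of the lifting: preliminaries

**Lemma 2** *With probability at least $9/10$ over $\lambda$, all of the following hold.*

1. *The total weight of the matches is within $1/B$ of 1.*
2. *$\max_\pi\operatorname{Val}(\pi)\ge\max_\sigma\operatorname{val}(\sigma)-1/B$.*
3. *For every $\pi$ there is a $\sigma$ with $\operatorname{val}(\sigma)\ge\operatorname{Val}(\pi)-1/B$. It can be computed in time polynomial in $B^q$ and the size of the layered problem.*

*Proof* For a pattern $v$ and $s\in\Sigma^q$, let
$$\psi(v,s)=\frac{\sum_{\kappa:\,v(\kappa)=v}\mu(\kappa)\phi_\kappa(s)}{\prod_t\mu_t(v_t)} .$$
Let $w(v)$ be the same expression with every $\phi_\kappa$ replaced by 1. Then $0\le\psi\le w\le W:=B^q$, and
$$\operatorname{Val}(\pi)=\frac1{MD}\sum_\ell\psi(\lambda(\ell),\pi(\ell)),$$
where $\lambda$ and $\pi$ are applied coordinatewise. If the $v_t$ are independent with laws $\mu_t$, then
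$$\mathbb E\,\psi(v,\sigma(v))=\operatorname{val}(\sigma),\qquad\mathbb E[w(v)\mid v_t]=1\quad(t\in[q]). \tag{3}$$

*Step 1: parts 1 and 2.* Fix an optimal $\sigma$, and set $\pi(z)=\sigma_t(\lambda(z))$ on $Z_t$. By (3), $\operatorname{Val}(\pi)$ has mean $\operatorname{val}(\sigma)$. Terms belonging to disjoint lines are independent, and each line meets at most $qD$ lines, itself included. Hence the variance is at most $W^2qD/(MD)=W^2/D$. The same bound holds for the total weight, whose mean is 1. By Chebyshev's inequality, each of parts 1 and 2 fails with probability at most $B^2W^2/D<1/100$.

*Step 2: the decoding procedure.* A *rule* $h$ specifies an action $h(z,v)$ for every $t$, every $z\in Z_t$ and every $v\in V_t$, whether or not $v=\lambda(z)$. For $0\le t\le q$, define
$$F_t(h)=\frac1{MD}\sum_\ell\mathbb E\,\psi\big(v,(h(\ell_r,v_r))_{r\in[q]}\big).$$
Here $v_r=\lambda(\ell_r)$ for $r>t$, and the expectation is over independent $v_r\sim\mu_r$ for $r\le t$.

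If $h(z,v)=\pi(z)$, then $F_0(h)=\operatorname{Val}(\pi)$. At the other end, (3) shows that $F_q(h)$ is the average over $\ell$ of $\operatorname{val}(\sigma^\ell)$, where $\sigma^\ell_t=h(\ell_t,\cdot)$.

Fix $t\ge1$. For $z\in Z_t$, $u\in V_t$ and $s\in\Sigma$, let
$$G_h(z,u,s)=\frac1D\sum_{\ell:\,\ell_t=z}\mathbb E\,\psi\big(v,(s_r)_{r\in[q]}\big).$$
In this expression $v_t=u$ and $s_t=s$. The labels $v_r$ are independent draws from $\mu_r$ for $r<t$, and equal $\lambda(\ell_r)$ for $r>t$. For $r\ne t$, the action is $s_r=h(\ell_r,v_r)$. Thus $G_h$ involves neither $h$ nor $\lambda$ on column $t$. Put $H_h(z,u)=\max_sG_h(z,u,s)$.

For any function $H$ on $Z_t\times V_t$, write
$$\operatorname{dev}(H)=\frac1M\sum_{z\in Z_t}\Big(H(z,\lambda(z))-\mathbb E_{u\sim\mu_t}H(z,u)\Big).$$
Obtain $h'$ from $h$ by choosing, on column $t$, an action that maximizes $G_h(z,u,\cdot)$. Then
$$F_{t-1}(h)\le\frac1M\sum_zH_h(z,\lambda(z)),\qquad F_t(h')=\frac1M\sum_z\mathbb E_uH_h(z,u).$$
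Therefore $F_t(h')\ge F_{t-1}(h)-\Gamma_t$, where
$$\Gamma_t=\max\{0,\ \max_h\operatorname{dev}(H_h)\}.$$

Starting from $\pi$, make this replacement for $t=1,\dots,q$, and return the best $\sigma^\ell$. This takes the stated time and loses at most $\sum_t\Gamma_t$. We will prove that
$$\mathbb E\,\Gamma_t\le5B^{-4}. \tag{4}$$
Markov's inequality then gives $\operatorname{Prob}\{\sum_t\Gamma_t>1/B\}\le5B^{-2}\le1/20$, which completes the lemma.

*Step 3: truncation.* Let $U(z,u)$ be defined as $G_h$ is, with $w$ in place of $\psi$. It does not depend on $h$, and $H_h\le U$.

The lines through $z$ are disjoint outside $z$. Hence, as a function of $\lambda$, $DU(z,u)$ is a sum of at most $D$ independent variables in $[0,W]$. Each has mean 1 by (3). It follows that $\mathbb E(U(z,u)-1)_+\le W/\sqrt D$.

Put $\bar H_h=\min\{H_h,1\}$. Since $U$ is independent of the labels in column $t$, and $|Z_t|=2M$,
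$$\mathbb E\,\Gamma_t\le\mathbb E\max\{0,\ \max_h\operatorname{dev}(\bar H_h)\}+2W/\sqrt D. \tag{5}$$

*Step 4: a small family approximates every $\bar H_h$.* Let $\theta=B^{-10}$. A *sketch* is a set $Y\subseteq Z\setminus Z_t$ together with a label and an action at each of its points. It defines
$$\widehat G(z,u,s)=\frac{\theta^{-(q-1)}}D\sum_{\ell:\ \ell_t=z,\ \ell_r\in Y\ (r\ne t)}\psi\big(v,(s_r)_{r\in[q]}\big),$$
where $(v_t,s_t)=(u,s)$ and the other labels and actions are read from the sketch. Set $\widehat H=\min\{1,\max_s\widehat G\}$.

Let $\mathcal H$ be the family of functions $\widehat H$ given by sketches with $|Y|\le6\theta qM$. It does not depend on $\lambda$, and it contains the zero function. Since $|Z|=2qM$, the standard bound on sums of binomial coefficients gives
$$|\mathcal H|\le\Big(\frac{eB^2}{3\theta}\Big)^{6\theta qM},\qquad\frac{\ln|\mathcal H|}M\le72\,\theta q\ln B\le18B^{-8}. \tag{6}$$

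Now fix $\lambda$ and $h$, and draw a sketch as follows. Include each point of $Z\setminus Z_t$ independently with probability $\theta$. An included point in column $r$ receives a fresh label from $\mu_r$ if $r<t$, and its label under $\lambda$ if $r>t$. It receives the action that $h$ prescribes for this label.

Then $\widehat G(z,u,s)$ has mean $G_h(z,u,s)$. Its terms are independent, again because the lines through $z$ are otherwise disjoint. Consequently
$$\mathbb E\,|\widehat G(z,u,s)-G_h(z,u,s)|\le W\theta^{-q}/\sqrt D=B^{-4q}\le B^{-8}.$$
There are at most $B^2$ pairs $(u,s)$, so $M^{-1}\sum_z\max_{u,s}|\widehat G-G_h|$ has mean at most $2B^{-6}$. Also $\mathbb E|Y|\le2\theta qM$. By Markov's inequality, some sketch satisfies both bounds up to a factor of 3. Thus, for every $\lambda$ and $h$, some $\widehat H\in\mathcal H$ satisfies
$$\frac1M\sum_z\max_u|\widehat H(z,u)-\bar H_h(z,u)|\le6B^{-6},$$
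and hence
$$\operatorname{dev}(\bar H_h)\le\operatorname{dev}(\widehat H)+12B^{-6}. \tag{7}$$

*Step 5: uniform convergence.* For fixed $\widehat H\in\mathcal H$, the variable $\operatorname{dev}(\widehat H)$ is a sum of $2M$ independent centered terms, each with range at most $1/M$. By Hoeffding's lemma it is sub-Gaussian with variance parameter $1/(2M)$. The maximal inequality for finitely many such variables, together with (6), gives
$$\mathbb E\max_{\widehat H\in\mathcal H}\operatorname{dev}(\widehat H)\le\sqrt{\ln|\mathcal H|/M}\le\sqrt{18}\,B^{-4}.$$
This maximum is nonnegative because $0\in\mathcal H$. By (5) and (7),
$$\mathbb E\,\Gamma_t\le\sqrt{18}\,B^{-4}+12B^{-6}+2B^{-14q}\le5B^{-4},$$
which is (4). □

We also use a standard discounting argument, usually attributed to Nisan; see [2].

**Lemma 3** *Let $0<\gamma<1$. A consumer chooses among finitely many products and the outside option, maximizing value minus price. Let $r_j\le1$ and $p_j\ge0$ be values and prices. Let $r'_j$ and $p'_j\ge0$ satisfy*
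$$|r'_j-r_j|\le\gamma^2,\qquad|p'_j-(1-\gamma)p_j|\le\gamma^2 .$$
*Then her payment under $(r',p')$ is at least her payment under $(r,p)$ minus $6\gamma$, however ties are resolved.*

*Proof* Treat the outside option as a product with value and price zero. Let $j$ and $k$ be her choices under $(r,p)$ and $(r',p')$. Then $p_j\le1$, and
$$r_j-p_j\ge r_k-p_k,\qquad r_k-(1-\gamma)p_k\ge r_j-(1-\gamma)p_j-4\gamma^2 .$$
Adding these gives $p_k\ge p_j-4\gamma$. Hence $p'_k\ge(1-\gamma)(p_j-4\gamma)-\gamma^2\ge p_j-6\gamma$. □

### 3.3 Analysis of the lifting: consumers with uniform budgets

We now construct a layered problem whose value is hard to estimate. It combines the conflicts between accepting views of a verifier [12] with the geometrically increasing budgets used in [6, 7, 9].

A *clause* is a conjunction of $Q$ Boolean literals, with repetitions allowed. Given a list of $n_0$ clauses and an integer $L\ge2$, put
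$$q=Q^2L\lceil1+\ln L\rceil,\qquad\Sigma=\{2,4,\dots,2^L,\infty\}.$$
The labels of column $t$ are the blank and the products $(t,C,i)$, where $C$ is a clause and $i\in[L]$. A type is an outcome of the following experiment.

1. Choose a product $(t_0,C,i)$ uniformly. It is the consumer's *own product* and her label in column $t_0$. Her budget is $2^i$.
2. Independently for each $t\ne t_0$, choose one of the $Q$ literals of $C$ uniformly. Then choose uniformly a product of column $t$ whose clause contains the negation of that literal. If there is no such product, use the blank.

Let $P$ be the smallest action assigned to her nonblank labels. Her payoff is $P/2^i$ if $P\le2^i$, and zero otherwise.

**Lemma 4** *If some truth assignment satisfies a fraction $\chi$ of the clauses, then $\max_\sigma\operatorname{val}(\sigma)\ge\chi$. If every truth assignment satisfies at most a fraction $1/L$, then $\max_\sigma\operatorname{val}(\sigma)\le5/L$.*

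*Proof* For the first claim, give $(t,C,i)$ the action $2^i$ if $C$ is satisfied, and $\infty$ otherwise. If a consumer's own clause is satisfied, then all her other products contain a false literal. Her payoff is therefore 1.

For the second claim, fix $\sigma$. Let $P_0$ be the action of the consumer's own product. Let $P_1$ be the smallest action of her other products, with $P_1=\infty$ if there are none. Her payoff is at most
$$2^{-i}P_1\mathbf 1\{P_1\le2^i\}+\mathbf 1\{P_0\le2^i<P_1\}, \tag{8}$$
where the first term is zero if $P_1=\infty$. The variable $P_1$ is independent of $i$. Summing a geometric series shows that the first term has mean at most $2/L$.

For a literal $y$, let $n_y$ be the number of clauses containing it. Among the $qn_yL$ products whose clause contains $y$, let $\rho_i(y)$ be the fraction with action at most $2^i$. Put $\rho_i(y)=0$ if $n_y=0$. This quantity is nondecreasing in $i$. Let $\tau=1/(QL)$. We cover the event $P_0\le2^i<P_1$ by three cases.

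*Case 1: some literal $y$ of $C$ has $\rho_i(y)\le\tau$.* Fix $y$, and let $i_y$ be the largest level with $\rho_{i_y}(y)\le\tau$. Every own product counted for $y$ has action at most $2^i\le2^{i_y}$. So there are at most $\tau qn_yL$ of them, over all levels together. The own product is uniform among $qn_0L$ products, and $\sum_yn_y\le Qn_0$. This case has probability at most $Q\tau=1/L$.

*Case 2: some literal $y$ of $C$ has $\rho_i(\neg y)>\tau$.* Condition on the own product. Let $\rho_{i,t}(\neg y)$ be the corresponding fraction within column $t$, so that $\sum_{t\ne t_0}\rho_{i,t}(\neg y)\ge q\tau-1$. Each column $t\ne t_0$ independently supplies a product with action at most $2^i$ with probability at least $\rho_{i,t}(\neg y)/Q$. Hence $P_1>2^i$ has conditional probability at most
$$\exp(-(q\tau-1)/Q)\le\exp(1-q\tau/Q)\le1/L .$$

*Case 3: every literal $y$ of $C$ has $\rho_i(y)>\tau\ge\rho_i(\neg y)$.* For fixed $i$, the literals with this property contain no complementary pair. One truth assignment makes them all true, and so satisfies every such clause. This case has probability at most $1/L$.

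The mean of (8) is therefore at most $5/L$. □

We use the following form of the PCP theorem.

**Theorem of Samorodnitsky and Trevisan [16].** *For every positive integer $k$ and every $\eta>0$, each language in NP has a nonadaptive polynomial-time verifier with these properties. On inputs of length $n$, it uses $O(\log n)$ random bits and reads $k^2+2k$ bits of a proof. For each random string it accepts at most $2^{2k}$ patterns of answers. An input in the language has a proof accepted with probability at least $1-\eta$. For any other input, every proof is accepted with probability at most $2^{-k^2}+\eta$.*

**Theorem 1** *Fix $\delta\in(0,1)$. Suppose that a polynomial-time algorithm, possibly randomized, has ratio $(\log N)^{1-\delta}$ for problem (1) on instances with four characteristics and $N\ge2$. Then every language in NP has a bounded-error randomized algorithm with running time $2^{(\log n)^{O(1)}}$.*

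*Proof* Fix $k$ with $\delta k^2>2k+3$, and take $\eta=2^{-k^2}$. Constants below may depend on $k$ and on the language. For an input of large length $n$, run the verifier $r=\lceil\log\log n\rceil$ times independently, and accept if all runs accept. There are $R=n^{O(r)}$ random strings and $Q=(k^2+2k)r$ queries. The acceptance probability is at least $2^{-r}$ for a suitable proof of a yes-input, and at most $2^{(1-k^2)r}$ for every proof of a no-input.

Write one clause for each random string and each accepted pattern. Their number is $n_0\le2^{2kr}R$. The number of clauses that a proof satisfies equals the number of random strings on which it is accepted. If $n_0<2^{-r}R$, reject the input. Otherwise put
$$\chi=2^{-(2k+1)r},\qquad L=2^{(k^2-2)r}.$$
For a yes-input, some assignment satisfies at least a fraction $\chi$ of the clauses. For a no-input, none satisfies more than a fraction $1/L$.

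Form the layered problem of Lemma 4, and let $B=10qn_0L$. Every product has marginal probability at least $1/(qn_0L)$. A blank that occurs has marginal probability at least $1/(2Qn_0)$. Thus $B$ is admissible. Also $\mu(\kappa)\ge B^{-q}$ for every type, so there are at most $B^q$ types. By Lemmas 2 and 4, with probability at least $9/10$,
$$\max_\pi\operatorname{Val}(\pi)\ge\chi/2\ \text{ for a yes-input},\qquad\max_\pi\operatorname{Val}(\pi)\le6/L\ \text{ for a no-input}. \tag{9}$$

Apply Lemma 1 with $g_\kappa\equiv2^i$, the budget of $\kappa$. Consumer $(\ell,\kappa)$ yields the smallest margin on $\ell$ if that margin is at most $2^i$, and nothing otherwise. Rounding each margin up to an element of $\Sigma$ cannot lower the profit. Here $\infty$ is implemented by the margin $2^L+1$. Give the consumer the mass $2^{-i}\omega(\ell,\kappa)$. The largest mass-weighted profit is then exactly $\max_\pi\operatorname{Val}(\pi)$.

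It remains to replace the masses by a sample. If there is no match, reject. Otherwise let $T$ be twice the reciprocal of the smallest mass, and list each consumer $\lceil T\cdot\text{mass}\rceil$ times. For every $p$, the total profit $Nf_N(p)$ lies between $T$ and $2T$ times the mass-weighted profit.

By (2), $B^{-q}\le MD\,\omega(\ell,\kappa)\le B^q$. Since $2^L\le B^q$, the sample size and the construction time are $B^{O(q)}$. Moreover $q=O(r^3L)$, $\log B=O(r\log n)$ and $\log n\le2^r$. Hence, for large $n$,
$$\log N=O(q\log B)=O\big(r^42^{(k^2-1)r}\big)\le2^{k^2r}.$$
The assumed algorithm therefore has ratio at most
$$\rho=2^{(1-\delta)k^2r}<2^{(k^2-2k-3)r}/24=\chi L/24 .$$

Suppose (9) holds. For a yes-input, the algorithm finds total profit at least $T\chi/(2\rho)>12T/L$. For a no-input, no prices give total profit above $12T/L$. Evaluating the returned prices thus decides the input. If the pricing algorithm is randomized, we keep the best of a constant number of runs. The total time is $2^{O(2^{k^2r})}=2^{(\log n)^{O(1)}}$. □

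**Remark 2** Theorem 1 concerns only the profit of the prices that are returned. It therefore applies to every polynomial-time method, including those that first regularize or smooth (1). The proof also shows the same hardness for a simple planar problem: products are points, and each consumer buys the cheapest point on her line if she can afford it.

### 3.4 Analysis of the lifting: general valuations

A *$\Delta$-sparse market* has $N_0$ equally likely unit-demand consumers and finitely many products of zero cost. Consumer $i$ has rational values $r_{ij}\in[0,1]$, of which at most $\Delta$ are positive. No other structure is assumed. Let $\mathcal R(p)$ be the average revenue at prices $p\ge0$, with ties resolved in the seller's favor, and let $\mathcal R^*$ be its maximum. Products of value zero can be ignored when computing a consumer's payment.

Lemma 1 makes surplus an affine function of the column, so a copy's position determines what it is worth to a consumer. The firm could use this position to discriminate between consumers. We prevent this by placing each consumer at a random scale.

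Let $\gamma\le1/10$ be the reciprocal of an integer. Put $H=\gamma^{-2}$ and $\Sigma=\{0,1/H,2/H,\dots,2\}$. Choose an integer $S$ such that
$$\Delta^2H^{-S}\le\gamma,\qquad\Delta H\sqrt{\ln|\Sigma|/(2S)}\le\gamma, \tag{10}$$
and let $q=H^{2S}$. The interval $[q]$ is the *block* of depth 0. Recursively, a block $I$ of depth $k<S$ is divided into $H$ equal consecutive blocks $I_1,\dots,I_H$ of depth $k+1$. A type is an outcome of the following experiment.

1. Independently choose a uniform consumer $i$ and a uniform depth $k\in\{0,\dots,S-1\}$. Then choose a uniform block $I$ of depth $k$.
2. Independently for each $j$ with $r_{ij}>0$, choose a uniform column $t_j\in I_{\lceil Hr_{ij}\rceil}$.

If the $t_j$ are distinct, the pattern has label $j$ in column $t_j$ and blanks elsewhere. The payoff is the payment of consumer $i$ when the price of $j$ is the action in column $t_j$. If two of the $t_j$ coincide, the pattern is entirely blank and the payoff is zero. In both cases put $g_\kappa(t)=(t-\min I)/|I|$. Then
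$$0\le g_\kappa(t_j)\le1,\qquad|g_\kappa(t_j)-r_{ij}|\le\gamma^2. \tag{11}$$

**Lemma 5** *This layered problem satisfies $\max_\sigma\operatorname{val}(\sigma)\ge\mathcal R^*-7\gamma$. For fixed $\Delta$ and $\gamma$, every $\sigma$ can be converted in polynomial time into prices $p$ with $\mathcal R(p)\ge\operatorname{val}(\sigma)-\gamma$.*

*Proof* Take optimal prices in $[0,2]$, multiply them by $1-\gamma$, and round them down to $\Sigma$. By Lemma 3 this loses at most $6\gamma$. Use these prices in every column. Each $t_j$ is drawn from at least $H^S$ columns, so by (10) coincidences lose at most another $\gamma$.

Conversely, fix $\sigma$, and set $\sigma_t(j)=2$ wherever it is undefined. Let $P_{j,I}$ be the law of $\sigma_t(j)$ for uniform $t\in I$. Apply the chain rule for mutual information to $\sigma_t(j)$ and the nested blocks containing a uniform $t\in[q]$. It gives
$$\sum_{k=0}^{S-1}\mathbb E_{I\text{ of depth }k}\ \frac1H\sum_{l=1}^H\operatorname{KL}(P_{j,I_l}\,\|\,P_{j,I})\le\ln|\Sigma| .$$
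By Pinsker's and Jensen's inequalities, for every fixed $j$ and $l$,
$$\mathbb E_{k,I}\ d_{\rm TV}(P_{j,I_l},P_{j,I})\le H\sqrt{\ln|\Sigma|/(2S)}\le\gamma/\Delta. \tag{12}$$

Given $(i,I)$, the prices $\sigma_{t_j}(j)$ are independent, with laws $P_{j,I_l}$ for $l=\lceil Hr_{ij}\rceil$. The payoff is at most the payment of consumer $i$ at these prices. Replace each of these laws by $P_{j,I}$. Payments lie in $[0,1]$, and $(k,I)$ is independent of $i$. So (12) shows that the expected payment changes by at most $\gamma$.

The new laws do not depend on $i$. Hence, for some block $I$, independent prices $p_j\sim P_{j,I}$ satisfy $\mathbb E\,\mathcal R(p)\ge\operatorname{val}(\sigma)-\gamma$. Each payment involves at most $\Delta$ prices, so this expectation and its conditional versions can be computed in polynomial time. Choose the best block, and fix the prices one at a time without lowering the conditional expectation. □

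**Theorem 2** *Fix a positive integer $\Delta$ and $\epsilon\in(0,1)$. A randomized polynomial-time algorithm maps every $\Delta$-sparse market to an instance of (1) with four characteristics, in which each consumer has nonnegative surplus for at most $\Delta$ products. With probability at least $9/10$:*

1. *$|\nu-\mathcal R^*|\le\epsilon$;*
2. *every feasible price vector $p$ for the new instance can be converted in polynomial time into prices $p'$ for the original market with $\mathcal R(p')\ge f_N(p)-\epsilon$.*

*The degrees of the polynomials depend on $\Delta$ and $\epsilon$.*

*Proof* Use the layered problem above with $\gamma=1/\lceil25/\epsilon\rceil$. Every type has probability at least $1/B$, where $B=N_0Sq^{\Delta+1}$. This $B$ is admissible, and $1/B\le\gamma$. Lift the problem and apply Lemma 1. The line of a match has at most $\Delta$ nonblank points, which gives the claim about surpluses.

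Let $T=1/(\gamma\min\omega)$, and list consumer $(\ell,\kappa)$ exactly $\lceil T\omega(\ell,\kappa)\rceil$ times. If there is no match, output a trivial instance. Since $q$ is constant, the construction takes polynomial time.

Assume that the conclusions of Lemma 2 hold. The total weight is then within $\gamma$ of 1. Replacing $\omega$ by $\lceil T\omega\rceil/T$ changes the weight vector by at most $2\gamma$ in the $1$-norm. Normalizing it changes it by at most another $3\gamma$. Each consumer yields at most 1, so $f_N(p)$ is within $5\gamma$ of the $\omega$-weighted profit for every $p\ge c$.

By Lemmas 2 and 5, some $\pi$ has $\operatorname{Val}(\pi)\ge\mathcal R^*-8\gamma$. Give the product at $z$ the margin $(1-\gamma)\pi(z)$. By (11) and Lemma 3, the weighted profit is at least
$$\operatorname{Val}(\pi)-6\gamma(1+\gamma)\ge\operatorname{Val}(\pi)-12\gamma .$$
Therefore $\nu\ge\mathcal R^*-25\gamma$.

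Conversely, let $p\ge c$ be given. Capping its margins at 2 changes no purchase. Multiply the capped margins by $1-\gamma$ and round them down to $\Sigma$. This defines $\pi$ on the nonblank points, and we extend it arbitrarily to the others. By (11) and Lemma 3,
$$\operatorname{Val}(\pi)\ge f_N(p)-5\gamma-12\gamma .$$
Lemma 2 converts $\pi$ into $\sigma$, and Lemma 5 converts $\sigma$ into $p'$. Each loses at most $\gamma$. Thus $\mathcal R(p')\ge f_N(p)-19\gamma$, which proves part 2. It also gives $\mathcal R^*\ge\nu-19\gamma$, and part 1 follows. □

**Remark 3** Suppose that every consumer has a positive value, and that all positive values are at least a constant $r_0>0$. Then $\mathcal R^*\ge r_0$, so the errors in Theorem 2 can be made relative. A constant ratio for four-characteristic instances with at most $\Delta$ acceptable products per consumer therefore gives, by a randomized algorithm, an arbitrarily close ratio for all such $\Delta$-sparse markets.

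## 4 Conclusion

The convergence theory of [17] justifies replacing the stochastic pricing problem by sampled problems, provided that these are solved globally. We have determined, up to a factor $(\log N)^{\delta}$, how well the SAA problem can be approximated in polynomial time when products have four or more characteristics and utilities have an intercept. A uniform markup has ratio $1+\ln N$. No algorithm has ratio $(\log N)^{1-\delta}$, unless NP has randomized quasi-polynomial-time algorithms. The reason is that a randomly labeled grid preserves the optimum of any layered problem, and four characteristics together with costs can describe the lines of the grid.

These are worst-case results. The reductions are randomized and produce very large instances, and they say nothing about typical samples from a fixed smooth taste distribution. They also do not decide whether the exponent 1 in Proposition 1 is optimal with three characteristics.
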